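# QUICKEST FLOWS WITH LOAD-DEPENDENT TRANSIT TIMES: BELOW THE FACTOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Skutella introduced flows over time in which all flow on an arc moves at a common speed, determined by the current load of the arc. They gave a $(2+\varepsilon)$-approximation algorithm for the quickest $s$-$t$-flow problem in this model. We improve the guarantee to $16/9+\varepsilon$. As in their theorem, flow may wait at nodes, and the load of an arc is a strictly increasing convex function of its static flow rate. Capacities are finite, and every load has a positive, finite transit time. Our solutions need not be temporally repeated: on at most one arc of each path, flow travels as a platoon of constant density. We also show that if some quickest flow keeps every particle on each arc for at most a fraction $\delta$ of its time horizon, then a temporally repeated flow is within a factor $(1+\sqrt\delta)^2$ of the optimum.

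**Key words.** flow over time, quickest flow, congestion, approximation algorithm, cut over time

**AMS subject classifications.** 90B10, 90B20, 90C35, 68W25

## 1. Introduction.

A road carries traffic at a speed that depends on how many vehicles are on it. A routing plan therefore changes the very travel times on which it is based. Köhler and Skutella [11] captured this effect by *load-dependent transit times* and showed that steady streams along suitable paths take at most twice as long as an optimal plan. The purpose of this paper is to beat that factor in polynomial time.

*Problem definition and notation.* An instance consists of a directed network $G=(V,E)$, a source $s$, a sink $t$ reachable from $s$, and a demand $D>0$. Every arc $e$ has a finite capacity $u_e>0$, which bounds its inflow rate. A function $\tau_e$ gives the transit time $\tau_e(x)$ of a steady stream of rate $x$. Such a stream puts the load $x\tau_e(x)$ on the arc, and the resulting relation between load and speed governs time-varying flows as well. Flow may wait at nodes. The *quickest flow problem* asks us to move $D$ units from $s$ to $t$ within the shortest possible time. We write $a^+:=\max\{a,0\}$, and $|I|$ denotes the length of an interval $I$.

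*Existing models and results.* Suppose that every function $x\tau_e(x)$ is strictly increasing and convex, and that the demand can be met within time $T$. Köhler and Skutella [11, Theorem 3.3] prove that a temporally repeated flow meets it within time $2T$, and they compute one with time horizon $(2+\varepsilon)T$. To our knowledge, no better guarantee has been published, and the factor $2$ is still the one quoted in [1]. Baumann and Köhler [2] approximate earliest arrival flows with flow-dependent transit times. A different model lets the transit time depend on the inflow rate alone [10]. For that model, Hall, Langkau, and Skutella [8] give a fully polynomial-time approximation scheme.

It is also shown in [11] that no guarantee better than $37/36$ is possible unless P=NP. That reduction, like the examples in [11, section 3.3], uses uncapacitated arcs whose transit time jumps to infinity above a certain load. Such arcs do not satisfy the strict monotonicity hypothesis above, and we do not treat them.

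*Results for fixed transit times.* Ford and Fulkerson [7] obtain a maximum flow over time from one minimum cost circulation. They feed each path of the circulation at a constant rate for as long as possible, which gives a *temporally repeated* flow. Optimality is certified by a *cut over time*, which assigns a point in time to each node; see [6] for the continuous-time version. Quickest flows can be found in strongly polynomial time [3]. Fleischer and Skutella [5] approximate several harder variants by averaging flows over time.

*New results.* Our main result, Theorem 3.6, is a $(16/9+\varepsilon)$-approximation algorithm. It holds under the above hypothesis on $x\tau_e(x)$, for positive and finite load-dependent transit times (Assumption 2.1). The algorithm is a binary search that solves one linear minimum cost circulation problem per step. It rests on three ideas.

First, for a limited time an arc can carry more than a steady stream would, if the flow is released as a platoon of constant density. Second, we bound the optimum by a random cut over time, whereas [11] averages over the whole time horizon. Third, we do not optimize over combinations of streams and platoons. We prescribe for each arc a monotone relation between flow rate and potential difference, and compute a static flow that obeys all these relations.

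Köhler and Skutella intend their model for short streets. Theorem 4.1 shows, under the same assumption, that temporally repeated flows are then nearly optimal. If no single transit time exceeds a fraction $\delta$ of the optimal time horizon, their factor $2$ can be replaced by $(1+\sqrt\delta)^2$.

Several of our tools come from elsewhere. Cuts over time are from [7], and averaging over time shifts is related to the smoothing in [5]. Flows that obey monotone arc characteristics go back to Minty [12]. We represent the characteristics by parallel arcs, a standard device that also appears in [10]. Emulating a fixed transit time by waiting at the head of an arc is taken from [11]. The use of distance traveled as a clock is familiar from bathtub models of traffic [9].

Section 2 describes the model and proves the results on single arcs. Section 3 develops the approximation algorithm, and section 4 treats networks with short arcs.

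## 2. The load-dependent model.

### 2.1. Description of the model.

Throughout the paper we use Assumption 2.2 of [11], with the domain of $\tau_e$ made explicit.

**Assumption 2.1.** For every arc $e$, the function $\tau_e$ is positive, finite, and continuous on an interval $[0,\bar u_e)$ with $u_e\le\bar u_e\le\infty$. On this interval, $x\tau_e(x)$ is strictly increasing, convex, and unbounded.

This covers constant transit times as well as the functions of the Bureau of Public Roads and of Davidson discussed in [11]. For statements on running time, we assume that $\tau_e$ can be evaluated at rational points in polynomial time. Let $J_e:=[0,u_e]\cap[0,\bar u_e)$.

By convexity, $\tau_e$ is nondecreasing. Every load $y\ge0$ equals $x\tau_e(x)$ for exactly one $x$, and one sets $\hat\tau_e(y):=\tau_e(x)$. Distinguishing the cases $x\le z$ and $x>z$ gives
$$\hat\tau_e(y)\le\max\{\tau_e(z),\,y/z\}\qquad\text{for all } y\ge 0 \text{ and } 0<z<\bar u_e. \tag{1}$$

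A flow over time with time horizon $T$ is given by measurable inflow rates $f_e$ with values in $[0,u_e]$ that vanish outside $[0,T]$. The particle entering $e$ at time $\nu$ occupies the arc during an interval $I_\nu=[\nu,c_e(\nu)]$. Let $F_e^{\rm in}(\theta)$ and $F_e^{\rm out}(\theta)$ be the amounts of flow that have entered and left $e$ by time $\theta$. The load is $\ell_e:=F_e^{\rm in}-F_e^{\rm out}$, and the exit times obey
$$\int_{I_\nu}\frac{d\theta}{\hat\tau_e(\ell_e(\theta))}=1. \tag{2}$$
As in [11], loads and exit times are regarded as given implicitly by the inflow rates. Our arguments apply to any solution of (2).

The *excess* of a node at time $\theta$ is the amount that has arrived there minus the amount that has left. It must be nonnegative at all times at every node other than $s$. At time $T$, all arcs must be empty and all nodes other than $s$ and $t$ must have excess zero. The excess of $t$ at that time is the *value* of the flow.

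### 2.2. Basic results on a single arc.

**Observation 2.2.** *If $f_e\le z\le u_e$ at all times, then every load of $e$ has the form $z'\tau_e(z')$ with $z'\le z$. In particular, if $z\in J_e$, no particle spends more than $\tau_e(z)$ time units on $e$.*

*Proof.* Write the supremum of the load as $z^*\tau_e(z^*)$. Every particle leaves after at most $\tau_e(z^*)$ time units, so the load never exceeds $z\,\tau_e(z^*)$. Hence $z^*\le z$. ∎

A steady stream of rate $z$ and transit time $\sigma$ moves $z(W-\sigma)$ units within time $W$. If flow can be supplied and removed $r$ times faster, the loss $z\sigma$ can be reduced by a factor of up to $r$.

**Lemma 2.3.** *Let $0<x\le u_e$ and $r\ge1$ with $z:=x/r\in J_e$. Let $\sigma:=\tau_e(z)$ and*
$$0<m\le\min\{x(W-\sigma),\ z(W-\sigma/r)\}.$$
*Then $m$ units can be sent through $e$, with inflow rate at most $x$, such that for all $\theta\ge0$*
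$$F_e^{\rm in}(\theta)\le\min\{m,x\theta\}\qquad\text{and}\qquad F_e^{\rm out}(\theta)\ge m-x(W-\theta)^+ .$$

*Proof.* We first plan the flow for the transit time function $\bar\tau(y):=\max\{\sigma,y/z\}$. Let $\xi$ denote the distance traveled, measured in arc lengths, and define
$$M(\xi):=\min\{m,\,x\sigma\xi^+\},\qquad y(\xi):=M(\xi)-M(\xi-1),\qquad \psi(\xi):=\int_0^\xi\bar\tau(y(\xi'))\,d\xi'.$$
Choose the inflow such that $F_e^{\rm in}(\psi(\xi))=M(\xi)$. The particle entering at time $\psi(\xi)$ is *due* at the head at time $\psi(\xi+1)$. The planned load at time $\psi(\xi)$ is then $y(\xi)$, so the plan satisfies (2) with $\bar\tau$ in place of $\hat\tau_e$. Since $\psi'\ge\sigma$, the inflow rate and the planned outflow rate are at most $x$.

The graph of $y$ is a trapezoid with base $m/(x\sigma)+1$, slopes $\pm x\sigma$, height $\min\{m,x\sigma\}$, and area $m$. If $m\le z\sigma$, then $\psi'=\sigma$ throughout, and the plan ends at time $m/x+\sigma\le W$. Otherwise, $y<z\sigma$ holds only on two end segments of the base, each of length $1/r$. The plan then ends at time
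$$\int \frac{y}{z}\,d\xi+\int\Big(\sigma-\frac yz\Big)^+d\xi=\frac mz+\frac\sigma r\le W,$$
where both integrals run over the base. Thus the plan satisfies the claimed bounds.

It remains to show that no particle is late under the true dynamics. Let
$$\Lambda(\theta):=\sup_{0\le \xi\le m/(x\sigma)}\big(\min\{c_e(\psi(\xi)),\theta\}-\psi(\xi+1)\big)^+$$
be the largest lateness up to time $\theta$. At time $\theta$, the true load exceeds the planned load by at most $x\Lambda(\theta)$. By (1) we have $\hat\tau_e\le\bar\tau$, and $1/\bar\tau$ is nonincreasing and Lipschitz continuous. Hence the true speed is at least the planned speed minus $C\Lambda(\theta)$, for some constant $C$. It is also at least $1/\bar\tau(m)$.

A particle that has accumulated lateness $\lambda>0$ by time $\theta$ has therefore covered a distance of at least $1-C\int_0^\theta\Lambda+\lambda/\bar\tau(m)$. This distance is at most $1$. Thus $\Lambda(\theta)\le C\bar\tau(m)\int_0^\theta\Lambda$, and Gronwall's inequality gives $\Lambda=0$. ∎

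We call this flow a *platoon*. We now turn to upper bounds. A particle *traverses $e$ within* an interval $A$ if $I_\nu\subseteq A$.

**Observation 2.4.** *Consider a flow over time with value $D$ and time horizon $T$. Let $(\theta_v)_{v\in V}$ satisfy $\theta_s\le0$ and $\theta_t\ge T$. Then*
$$D\le\sum_{e=(v,w)\in E}\big(F_e^{\rm out}(\theta_w)-F_e^{\rm in}(\theta_v)\big).$$
*Moreover, $F_e^{\rm out}(\theta')-F_e^{\rm in}(\theta)$ is at most the amount of flow that traverses $e$ within $[\theta,\theta']$.*

*Proof.* The right-hand side is the sum, over all nodes $v$, of the excess of $v$ at time $\theta_v$. This excess is $0$ for $s$, is $D$ for $t$, and is nonnegative otherwise. For the second claim, note that a particle contributes positively only if it enters after $\theta$ and leaves by $\theta'$. ∎

We shall choose the times $\theta_v$ at random. For a random interval $A$, put $\Phi(I):=\Pr[I\subseteq A]$. A function $R$ *covers* $A$ if there is a function $\mu\ge0$ with $\int_{\mathbb R}\mu\le1$ such that every closed interval $I$ with $\Phi(I)>0$ satisfies
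$$R(|I|)>0\qquad\text{and}\qquad\Phi(I)\le R(|I|)\,\mu(\theta)\quad\text{for all }\theta\in I. \tag{3}$$

**Lemma 2.5.** *Let $R$ be an affine function that covers $A$, and suppose that $zR(\tau_e(z))\le h$ for all $z\in J_e$. Then, in any flow over time, the expected amount of flow that traverses $e$ within $A$ is at most $h$. It suffices that (3) holds for the intervals $I_\nu$ of this flow.*

*Proof.* Let $g(\theta):=R(\hat\tau_e(\ell_e(\theta)))/\hat\tau_e(\ell_e(\theta))$. Since $R$ is affine, (2) yields $\int_{I_\nu}g=R(|I_\nu|)$. Hence $\Phi(I_\nu)\le\int_{I_\nu}\mu g^+$ by (3).

By Observation 2.2, $\ell_e(\theta)=z\tau_e(z)$ for some $z\in J_e$, so $\ell_e(\theta)g(\theta)=zR(\tau_e(z))\le h$. Also $h\ge0$, because $0\in J_e$. By Fubini's theorem, the expected amount is
$$\int f_e(\nu)\,\Phi(I_\nu)\,d\nu\le\int\mu(\theta)\,g(\theta)^+\,\ell_e(\theta)\,d\theta\le h.\qquad∎$$

## 3. An approximation algorithm.

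We fix a trial value for the optimal time horizon and take it as the unit of time. Let $\rho:=16/9$.

### 3.1. The yield of an arc.

For $L\in[0,1]$, put $d:=1-L$ and
$$r=r(L):=\max\{1,\ (5L-1)/2\}\in[1,2].$$
Define $R_L:=\min\{R_L^1,R_L^2,R_L^3\}$, where
$$R^1_L(\sigma):=L,\qquad R_L^2(\sigma):=\rho L-(r-1)d-\sigma/r,\qquad R_L^3(\sigma):=r(\rho L-\sigma).$$

These functions have the following meaning. The arcs of a path will divide the time horizon $\rho$ among themselves. An arc with share $L$ uses part of its time $\rho L$ for transit and contributes the rest to the period during which the path is fed. The piece $R^1_L$ limits this contribution, so the other arcs of the path contribute at most $d$. The quantities $zR_L^3(\sigma)$ and $zR_L^2(\sigma)$ are the two bounds of Lemma 2.3 for $W=\rho L+d$, less the amount $xd$ attributed to the other arcs. We regard $zR_L(\tau_e(z))$ as the *yield* of arc $e$.

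We can write $R_L^2(\sigma)=L-(\sigma-\chi_L)/r$ with $\chi_L:=r\big(7L/9-(r-1)d\big)$. For $L\le3/5$ we have $r=1$, $\chi_L=7L/9$, and $R_L^2=R_L^3$. For $L\ge3/5$, the substitution $q:=r-1\in[0,1]$ gives
$$L=\frac{3+2q}{5},\qquad d=\frac{2(1-q)}5,\qquad\chi_L=\frac{21+17q+14q^2+18q^3}{45}. \tag{4}$$
If $r>1$, then
$$R_L^2(\sigma)\le R_L^3(\sigma)\iff\sigma\le\frac{r}{r+1}\Big(1+\frac{7L}9\Big). \tag{5}$$

**Lemma 3.1.** *Let $0<L\le L'\le1$. Then $R_L(\sigma)>0$ if and only if $\sigma<\rho L$. On $[0,\rho L)$, the ratio $R_{L'}/R_L$ is nondecreasing and at least $1$.*

*Proof.* The zeros of the three pieces are $\zeta^1=\infty$, $\zeta^2=\chi_L+rL$, and $\zeta^3=\rho L$. Each is nondecreasing in $L$. Moreover, $\zeta^2-\zeta^3=(r-1)(\rho L-rd)\ge0$, because $r>1$ implies $rd\le2/5<\rho L$. This proves the first claim.

We have $R_L^1(\sigma)\le R_L^2(\sigma)$ exactly for $\sigma\le\chi_L$, and $R_L^1(\sigma)\le R^3_L(\sigma)$ exactly for $\sigma\le L(\rho-1/r)$. These two thresholds and the one in (5) are nondecreasing in $L$. For fixed $\sigma$, the smallest index of a piece attaining the minimum is therefore nonincreasing in $L$. (For $r=1$, give the common piece $R_L^2=R_L^3$ the index $3$.) Hence the zero $\zeta$ of that piece is nondecreasing in $L$.

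Apart from finitely many points, the derivative of $\log R_L$ at $\sigma$ is $-1/(\zeta-\sigma)$. Thus $R_{L'}/R_L$ is nondecreasing. Its value at $0$ is $L'/L\ge1$. ∎

### 3.2. A random cut over time.

Let $p$ be uniformly distributed in $[0,1]$. For $a\in[0,1]$, define
$$\bar a:=\min\{a,1-a\},\qquad\vartheta_p(a):=a+(p-\tfrac12)\,\bar a .$$
The value $\vartheta_p(a)$ is increasing in $a$, is nondecreasing in $p$, and has expectation $a$. Also $\vartheta_p(0)=0$ and $\vartheta_p(1)=1$. The next lemma determines the constant $16/9$.

**Lemma 3.2.** *Let $0\le a<b\le1$ and $L:=b-a$. Each of $R_L^1,R_L^2,R_L^3$ covers the random interval $A:=[\vartheta_p(a),\vartheta_p(b)]$.*

*Proof.* Let $o(\theta):=\Pr[\theta\in A]$. Then $\int o=L$, and $\Phi(I)\le o(\theta)$ for $\theta\in I$. For $R_L^1$ we can therefore take $\mu:=o/L$.

Now let $R\in\{R_L^2,R_L^3\}$ and $S:=\bar a+\bar b$. If $\Phi(I)=\lambda>0$, the values of $p$ with $I\subseteq A$ form an interval $[p_0,p_0+\lambda]\subseteq[0,1]$. Hence
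$$|I|\le\vartheta_{p_0}(b)-\vartheta_{p_0+\lambda}(a)=L-\frac{S\lambda}2+\Big(p_0+\frac{\lambda-1}2\Big)(\bar b-\bar a).$$
Since $|\bar b-\bar a|\le\min\{L,S\}$, we obtain
$$|I|\le\bar\sigma(\lambda):=L-\frac{S\lambda}2+\frac{1-\lambda}2\min\{L,S\}.$$
In the same way, $o(\theta)\ge\lambda>0$ implies $\vartheta_\lambda(a)\le\theta\le\vartheta_{1-\lambda}(b)$. The set of these $\theta$ thus has measure at most $(L+S/2-S\lambda)^+$.

The function $Q(\lambda):=R(\bar\sigma(\lambda))$ is affine and nondecreasing. It satisfies $Q(0)>0$, because $\bar\sigma(0)\le3L/2<\rho L$. Consequently, $\varphi(\lambda):=\lambda/Q(\lambda)$ is increasing and concave on $[0,1]$, and $\varphi'''\ge0$. The function $\mu(\theta):=\varphi(o(\theta))$ satisfies (3), since
$$\frac{\Phi(I)}{R(|I|)}\le\varphi(\Phi(I))\le\varphi(o(\theta))\qquad\text{for }\theta\in I.$$
It remains to prove $\int\mu\le1$.

We use the Radau quadrature bound $\int_0^1\varphi\le\frac34\varphi(\frac13)+\frac14\varphi(1)$. To verify it, note that the rule is exact for quadratic polynomials. The quadratic that touches $\varphi$ at $1/3$ and meets it at $1$ lies above $\varphi$ on $[0,1]$, because $\varphi'''\ge0$. If $S\le2L$, it follows that
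$$\begin{aligned}\int\mu&\le\int_0^1\Big(L+\frac S2-S\lambda\Big)\varphi'(\lambda)\,d\lambda=\Big(L-\frac S2\Big)\varphi(1)+S\int_0^1\varphi\\&\le\frac{L-S/4}{Q(1)}+\frac{S/4}{Q(1/3)}.\end{aligned} \tag{6}$$

*Case 1: $L\le1/2$.* If $a\le1/2\le b$, then $S=1-L\ge L$. Otherwise, $S\ge|\bar b-\bar a|=L$. So $S=kL$ with $k\ge1$, and
$$Q(\lambda)=L\Big(\frac5{18}+\frac{k+1}2\,\lambda\Big).$$
For $k\le2$, the right-hand side of (6) equals
$$\frac92\Big(\frac{4-k}{14+9k}+\frac k{8+3k}\Big)=1-\frac{33k-32}{(14+9k)(8+3k)}<1 .$$
For $k>2$, we use that $o$ vanishes outside an interval of length $\omega:=L+S/2$. Jensen's inequality gives
$$\int\mu\le\omega\,\varphi(L/\omega)=\Big(\frac5{18}+\frac{k+1}{k+2}\Big)^{-1}<1 .$$

*Case 2: $L>1/2$ and $R=R_L^2$.* Now $a<1/2<b$, so $S=d<L$ and $\bar\sigma(\lambda)=1-d/2-d\lambda$. Put $Y:=Q(1)=R_L^2(1-3d/2)$. Then $Q(1/3)=Y-2d/(3r)>0$. The right-hand side of (6), multiplied by $Y$, equals $L+d^2/(6rY-4d)$. We must therefore show that
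$$(Y-L)(6rY-4d)\ge d^2. \tag{7}$$

If $L\le3/5$, then $r=1$, $Y=7/9-5d/18$, and $2/5\le d<1/2$. The left-hand side of (7) minus the right-hand side is
$$\frac{(5d-2)(28-55d)}{54}\ge0 .$$

If $L>3/5$, then (4) gives
$$r(Y-L)=\frac{3-10q+14q^2+18q^3}{45},\qquad 6rY-4d=\frac{2\,(18+47q+32q^2+18q^3)}{15}.$$
After multiplication by $675r/2$, the difference of the two sides of (7) is
$$\begin{aligned}&(3-10q+14q^2+18q^3)(18+47q+32q^2+18q^3)-54(1+q)(1-q)^2\\&\qquad=q\,(15-68q+662q^2)+1114q^4+828q^5+324q^6 .\end{aligned}$$
This is nonnegative, since $68^2<4\cdot15\cdot662$.

*Case 3: $L>1/2$ and $R=R_L^3$.* If $r=1$, this is Case 2. Otherwise, by (6) and Case 2, it suffices to show that $R_L^3\ge R^2_L$ at the two points $\bar\sigma(1)\le\bar\sigma(1/3)=(2+q)/3$. By (5), this amounts to $15(2+q)^2\le(1+q)(66+14q)$, that is, to $q^2\le6+20q$. This holds for $q\in[0,1]$. ∎

Let $G'$ arise from $G$ by subdividing each arc $e=(v,w)$ with a new node $v_e$. We call $(v,v_e)$ the *gate* of $e$ and $(v_e,w)$ the *road* of $e$. Define
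$$h_e(L):=\sup_{z\in J_e}zR_L(\tau_e(z)).$$

**Lemma 3.3.** *Suppose that $D$ units can be sent from $s$ to $t$ within time $1$. Let the nodes of $G'$ carry labels in $[0,1]$ with $a_s=0$ and $a_t=1$. Then*
$$D\le\sum_{e=(v,w)\in E}\Big(u_e\,(a_{v_e}-a_v)^++h_e\big((a_w-a_{v_e})^+\big)\Big).$$

*Proof.* Apply Observation 2.4 with $\theta_v:=\vartheta_p(a_v)$, and split the term of $e=(v,w)$ as
$$\big(F_e^{\rm in}(\theta_{v_e})-F_e^{\rm in}(\theta_v)\big)+\big(F_e^{\rm out}(\theta_w)-F_e^{\rm in}(\theta_{v_e})\big).$$
The first part is at most $u_e(\theta_{v_e}-\theta_v)^+$, which has expectation $u_e(a_{v_e}-a_v)^+$. The second part is nonpositive unless $L:=a_w-a_{v_e}>0$, so assume $L>0$.

We use the theorem of Fan, Glicksberg, and Hoffman [4]: if the minimum of finitely many concave functions is at most $h$ throughout a convex set, then so is some convex combination of them. The three functions $zR^i_L(\tau_e(z))$ are concave on $J_e$. Hence there is a convex combination $R=\sum_i\alpha_iR_L^i$ with $zR(\tau_e(z))\le h_e(L)$ on $J_e$.

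Let $\mu_1,\mu_2,\mu_3$ be the functions provided by Lemma 3.2. If $\Phi(I)>0$ and $\theta\in I$, the Cauchy–Schwarz inequality gives
$$\Phi(I)\le\Big(\sum_i\alpha_i\sqrt{R_L^i(|I|)\,\mu_i(\theta)}\Big)^2\le R(|I|)\sum_i\alpha_i\mu_i(\theta).$$
Thus $R$ covers $[\theta_{v_e},\theta_w]$. By Lemma 2.5, the second part has expectation at most $h_e(L)$. ∎

### 3.3. A related static flow problem.

We next compute labels together with a static flow that almost attains the bound of Lemma 3.3. Fix a rational $\eta\in(0,1/5)$.

**Lemma 3.4.** *In time polynomial in the input size and $1/\eta$, one can compute an acyclic static $s$-$t$-flow $x\le u$ and, for each arc with $x_e>0$, numbers $\gamma_e\ge0$ and $L_e\in(0,1]$ with the following properties. Put*
$$r_e:=r(L_e),\qquad z_e:=x_e/r_e,\qquad\sigma_e:=\tau_e(z_e),\qquad\beta_e:=R_{L_e}(\sigma_e)/r_e .$$

(i) *We have $z_e\in J_e$ and $\beta_e\ge0$.*

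(ii) *Every flow-carrying $s$-$t$-path $P$ satisfies $\sum_{e\in P}(\gamma_e+L_e)\le1+\eta$.*

(iii) *If $D$ units can be sent within time $1$, then $\sum_{e:\,x_e>0}x_e(\gamma_e+\beta_e)\ge(1-\eta)^3D$.*

*Proof.* Let $N:=\lceil2|V|/\eta\rceil$. Let $Z_e\subseteq J_e$ consist of $0$ and of all numbers $u_e(1-\eta)^k$ with $k\ge1$ and $u_e(1-\eta)^{k-1}\ge\eta D/|E|$. This set has polynomial size. For $j=0,\dots,N$, put
$$h_{e,j}:=\max_{z\in Z_e}zR_{j/N}(\tau_e(z)).$$
A rate $z<\eta D/|E|$ has yield at most $\eta D/|E|$, since $R_L\le1$. For any other $z\in J_e$, the interval $[(1-\eta)z,z]$ meets $Z_e$. Therefore
$$h_{e,j}\ge(1-\eta)\big(h_e(j/N)-\eta D/|E|\big). \tag{8}$$

Let $z_{e,j}$ be the largest maximizer if $h_{e,j}>0$, and let $z_{e,j}:=0$ otherwise. Suppose that $h_{e,j}>0$ and $j<N$. By Lemma 3.1, passing from $j$ to $j+1$ multiplies the yield of $z_{e,j}$ by a factor of at least $1$, and the yield of any smaller rate by no larger factor. Hence $z_{e,j+1}\ge z_{e,j}$. The numbers $x_{e,j}:=r(j/N)\,z_{e,j}$ thus satisfy
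$$0=x_{e,0}\le x_{e,1}\le\dots\le x_{e,N}.$$

We set up a minimum cost circulation problem on $G'$. The gate of $e$ has capacity $u_e$ and cost $0$. The road of $e$ is replaced by parallel arcs $j=0,\dots,N-1$ with capacity $x_{e,j+1}-x_{e,j}$ and cost $j$. An uncapacitated return arc $(t,s)$ has cost $-N$.

Compute an optimal circulation and integral optimal potentials $\pi$ with $\pi_s=0$. Call the potential of the head minus that of the tail the *gap* of an arc. An arc is saturated if its gap exceeds its cost, and it is empty if its gap is below its cost. In particular, $\pi_t\ge N$, with equality if the return arc carries flow. All other costs are nonnegative, so we may cancel the cycles that avoid the return arc. What remains is an acyclic $s$-$t$-flow $x$. Along each of its paths, the potential increases monotonically from $0$ to $N$.

Now truncate all potentials to $[0,N]$. This leaves the gaps of flow-carrying arcs unchanged and does not increase the positive part of any gap. Let $N\gamma_e$ and $j_e$ be the positive parts of the gaps of the gate and the road of $e$, and put $k_e:=\min\{j_e+1,N\}$. Then
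$$x_e\gamma_e=u_e\gamma_e\qquad\text{and}\qquad x_{e,j_e}\le x_e\le x_{e,k_e}. \tag{9}$$
Set $L_e:=k_e/N$. Property (ii) follows because a path has fewer than $|V|\le\eta N$ arcs.

Consider an arc with $x_e>0$. We have $r(j_e/N)/r_e\ge1-5/(2N)\ge1-\eta$, so (9) implies
$$(1-\eta)z_{e,j_e}\le z_e\le z_{e,k_e}.$$
The concave function $zR_{L_e}(\tau_e(z))$ vanishes at $0$. It is at least $h_{e,j_e}$ at $z_{e,j_e}$ by Lemma 3.1, and hence also at $z_{e,k_e}$. Therefore
$$x_e\beta_e=z_eR_{L_e}(\tau_e(z_e))\ge(1-\eta)h_{e,j_e}, \tag{10}$$
which proves (i). If $x_e=0$, then $\gamma_e=0$ and $h_{e,j_e}=0$ by (9).

Finally, apply Lemma 3.3 to the labels $\pi/N$. Together with (8), it gives $\sum_e(u_e\gamma_e+h_{e,j_e})\ge(1-\eta)^2D$. Now (9) and (10) yield (iii). ∎

### 3.4. A $(16/9+\varepsilon)$-approximation algorithm.

Decompose $x$ into flows $x_P$ on at most $|E|$ paths. Call a flow-carrying arc *long* if $L_e>3/5$, and *ordinary* otherwise. Since $1+\eta<6/5$, every path contains at most one long arc. Ordinary arcs have $r_e=1$, and so
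$$z_e=x_e,\qquad\beta_e\le L_e,\qquad\sigma_e+\beta_e\le\rho L_e. \tag{11}$$

Let $\mathcal P_0$ be the set of paths without a long arc, and put $\sigma_P:=\sum_{e\in P}\sigma_e$. If $P$ contains the long arc $e$, let $\sigma'_P$ and $\sigma''_P$ be the corresponding sums over the parts of $P$ before and after $e$. Let $\sigma'_e$ and $\sigma''_e$ be their averages over all paths $P\ni e$, with weights $x_P/x_e$. For a time horizon $H\ge0$, define
$$W_e:=H-\sigma_e'-\sigma_e'',\qquad m_e:=\big(\min\{x_e(W_e-\sigma_e),\ z_e(W_e-\sigma_e/r_e)\}\big)^+,$$
$$\operatorname{val}(H):=\sum_{P\in\mathcal P_0}x_P(H-\sigma_P)^++\sum_{e\text{ long}}m_e .$$

**Lemma 3.5.** *For every $H\ge 0$, one can construct a flow over time with time horizon $H$ and value $\operatorname{val}(H)$. Moreover,*
$$\operatorname{val}(\rho+3\eta)\ge\sum_{e:\,x_e>0}x_e(\gamma_e+\beta_e).$$

*Proof.* Each path $P$ will feed each of its ordinary arcs at rate at most $x_P$. The inflow rate of an ordinary arc $e$ is then at most $x_e$, so its transit time is at most $\sigma_e$ by Observation 2.2. As in [11], flow waits at the head until exactly $\sigma_e$ time units have passed since it entered. This preserves the rates along the paths. A path $P\in\mathcal P_0$ is fed at rate $x_P$ during $[0,(H-\sigma_P)^+]$.

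Consider a long arc $e=(v,w)$ with $m_e>0$. We send $m_e$ units through $e$ as the platoon of Lemma 2.3 with $W=W_e$, starting at time $\sigma'_e$. We must supply this platoon at $v$ and remove it from $w$.

To supply it, feed the $s$-$v$-part of every path $P\ni e$ at rate $x_P$ from time $0$ on. Stop these streams such that their deliveries at $v$ cease at the moment when $m_e$ units have been delivered. The amount delivered by time $\theta$ is
$$\min\Big\{m_e,\sum_{P\ni e}x_P(\theta-\sigma'_P)^+\Big\}\ge\min\{m_e,\ x_e(\theta-\sigma'_e)^+\}\ge F_e^{\rm in}(\theta).$$

To remove it, feed the $w$-$t$-part of every path $P\ni e$ at rate $x_P$ during the possibly empty interval $[\theta_e,H-\sigma''_P]$. Here $\theta_e$ is chosen such that the total amount is $m_e$. The amount removed by time $\theta$ is
$$\Big(m_e-\sum_{P\ni e}x_P(H-\sigma_P''-\theta)^+\Big)^+\le\big(m_e-x_e(H-\sigma''_e-\theta)^+\big)^+\le F_e^{\rm out}(\theta).$$
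Thus all excesses are nonnegative, all capacities are respected, and all flow reaches $t$ by time $H$.

Now let $H:=\rho+3\eta$, so that $H\ge\rho(1+\eta)+\eta$. Put $B_P:=\sum_{e\in P}(\gamma_e+\beta_e)$. We must show that $\operatorname{val}(H)\ge\sum_Px_PB_P$. For $P\in\mathcal P_0$, Lemma 3.4(ii) and (11) give $H-\sigma_P\ge B_P$.

If $P$ contains the long arc $e$, put $\kappa_P:=B_P-\beta_e$. The same two facts give
$$\kappa_P\le1+\eta-L_e\qquad\text{and}\qquad\sigma'_P+\sigma''_P+\kappa_P\le\rho(1+\eta-L_e).$$
Let $\kappa$ be the weighted average of the $\kappa_P$ over $P\ni e$. Then $\kappa\le1-L_e+\eta$ and $W_e\ge\rho L_e+\kappa+\eta$. From $r_e\beta_e\le R^3_{L_e}(\sigma_e)$ we get
$$W_e-\sigma_e\ge\beta_e+\kappa .$$
From $r_e\beta_e\le R_{L_e}^2(\sigma_e)$ and $r_e\le2$ we get
$$W_e-\sigma_e/r_e\ge r_e\beta_e+(r_e-1)(1-L_e)+\kappa+\eta\ge r_e(\beta_e+\kappa).$$
Hence $m_e\ge x_e(\beta_e+\kappa)=\sum_{P\ni e}x_PB_P$. Summing over $\mathcal P_0$ and over the long arcs completes the proof. ∎

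**Theorem 3.6.** *Let Assumption 2.1 hold, and suppose that some flow over time with load-dependent transit times has value $D$ and time horizon $T$. For every $\varepsilon>0$, a flow over time with value $D$ and time horizon at most $(16/9+\varepsilon)T$ can be computed in time polynomial in the input size and $1/\varepsilon$. The algorithm need not know $T$.*

*Proof.* The function $\operatorname{val}$ is continuous, nondecreasing, and piecewise linear with $O(|E|)$ pieces, and $\operatorname{val}(0)=0$. It is built by sums, minima, and positive parts from affine functions with nonpositive constant terms. Hence $\operatorname{val}(\lambda H)\ge\lambda\operatorname{val}(H)$ for $\lambda\ge1$.

Let $\rho':=(\rho+3\eta)/(1-\eta)^3$. Call a trial value $T'$ *successful* if the construction, carried out with $T'$ as the unit of time, gives $\operatorname{val}(\rho')\ge D$. In that case we solve $\operatorname{val}(H)=D$ and obtain a flow of value $D$ with time horizon at most $\rho'T'$. It is described by the paths, their feeding intervals, and the parameters of the platoons. By Lemmas 3.4(iii) and 3.5, every $T'\ge T$ is successful.

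We search for a good trial value by bisection. The initial lower end is $\min_e\tau_e(0)$, which is at most $T$. The initial upper end is $D/z+\sum_e\tau_e(z)$ with $z:=\min_eu_e/2$. It is successful because a stream along a single path meets the demand within that time. The upper end stays successful and the lower end stays at most $T$. After polynomially many steps, their ratio is at most $1+\eta$. The resulting time horizon is at most $(1+\eta)\rho'T$, which is at most $(16/9+\varepsilon)T$ for a suitable $\eta=\Theta(\min\{\varepsilon,1\})$. ∎

## 4. Networks with short arcs.

Köhler and Skutella [11, section 3.5] consider the static problem
$$\mathrm{TR}(H):=\max\Big\{H\,|x|-\sum_{e\in E}x_e\tau_e(x_e)\Big\},$$
where $x$ ranges over the static $s$-$t$-flows with $x_e\in J_e$, and $|x|$ is the value of $x$. An optimal solution yields a temporally repeated flow with time horizon $H$ and value at least $\mathrm{TR}(H)$. They show that $\mathrm{TR}(2T)\ge D$ whenever the demand can be met within time $T$. For short arcs, a random cut gives a much sharper bound.

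**Theorem 4.1.** *Let Assumption 2.1 hold and let $\delta>0$. Suppose that some flow over time has value $D$ and time horizon $T$, and that none of its particles spends more than $\delta T$ time units on a single arc. Then $\mathrm{TR}\big((1+\sqrt\delta)^2T\big)\ge D$. In particular, a temporally repeated flow meets the demand within time $(1+\sqrt\delta)^2T$.*

*Proof.* Let $T=1$. Put $k:=1+\sqrt\delta$, $\omega:=\delta+\sqrt\delta$, and $H:=k+\omega=(1+\sqrt\delta)^2$. Note that $k=\omega/(\omega-\delta)$.

The static problem has a concave objective and linear constraints. If the arc costs are extended linearly to negative rates, the feasible point $0$ lies in the interior of the domain of the objective. Lagrange multipliers for flow conservation therefore exist [13, Theorem 28.2]. That is, there are numbers $a_v$ with $a_s=0$ and $a_t=H$ such that
$$\mathrm{TR}(H)=\sum_{e=(v,w)\in E}\ \sup_{z\in J_e}z\big(a_w-a_v-\tau_e(z)\big).$$

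Apply Observation 2.4 with $\theta_v:=(a_v-p\omega)/k$, where $p$ is uniform in $[0,1]$. An arc $(v,w)$ contributes a positive amount only if $\Delta:=a_w-a_v>0$. By Lemma 2.5, it suffices to verify (3) for $R(\sigma):=\Delta-\sigma$, for $A:=[\theta_v,\theta_w]$, and for intervals $I$ of length at most $\delta$.

The graph of $o(\theta):=\Pr[\theta\in A]$ is a trapezoid with base $(\Delta+\omega)/k$, slopes $\pm k/\omega$, height $\min\{1,\Delta/\omega\}$, and area $\Delta/k$. If $\Phi(I)>0$, then
$$\Phi(I)\le\frac{\Delta-k|I|}\omega\le\frac{R(|I|)}\omega .$$
Moreover, $\Phi(I)\le o(\theta)$ for $\theta\in I$, and $R(|I|)\ge\Delta-\delta$. If $\Delta\le\delta$, we can thus take $\mu:=1/\omega$ on the base of the trapezoid and $\mu:=0$ elsewhere. If $\Delta>\delta$, we can take $\mu:=\min\{1/\omega,\ o/(\Delta-\delta)\}$.

For $\Delta\le\omega$, both choices give $\int\mu\le(\omega+\delta)/(k\omega)=1-\delta^2/\omega^2<1$. For $\Delta>\omega$, we get $\int\mu\le\Delta/(k(\Delta-\delta))\le\omega/(k(\omega-\delta))=1$. ∎

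By Observation 2.2, the hypothesis on the particles holds whenever $\tau_e(u_e)\le\delta T$ for all arcs. The factor in Theorem 4.1 is below $16/9$ for $\delta<1/9$, and it tends to $1$ as $\delta\to0$.

## 5. Concluding remarks.

We do not claim that $16/9$ is best possible. The constant results from one particular random cut and from the estimates in Lemma 3.2. Two further questions remain open. The first is whether temporally repeated flows alone achieve a factor below $2$ under Assumption 2.1. The second is whether a factor below $2$ is possible when arcs may jam completely, as in the reductions of [11]. The platoons of Lemma 2.3 rely on inequality (1), which fails for such arcs.
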